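# Trust Region Methods for Strong Second-Order Stationarity in Low Order Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low Order Value Optimization (LOVO) asks for a minimizer of the least of $m$ smooth functions of $n$ variables. In Protein Alignment $m$ is exponentially large, and an evaluation reveals a single active function. The trust region method of Andreani, Martínez and Martínez guarantees second-order conditions for *one* function active at a limit point. We give a randomized trust region method that uses the same evaluations and obtains, with high probability, approximate second-order conditions for *all* functions within a positive margin of the least value. We assume bounded Lipschitz-continuous Hessians and an objective bounded below, with known constants. For fixed constants and tolerances and any $c>0$, the margin is inverse polynomial in $n$ and independent of $m$, and the number of evaluations is $m^c$ times a polynomial in $n$. The degrees depend on $c$ and on the ratio between the Hessian bound and the curvature tolerance. We also prove that no randomized method is polynomial in $n$, $\log m$ and the inverse margin.

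## 1 Introduction

Two protein structures are compared by moving one of them and matching its atoms with those of the other. Each matching defines a smooth score, which depends on the displacement. After a change of sign, the best superposition minimizes $f_{min}=\min\{f_1,\dots,f_m\}$, where there is one function, or *piece*, for each matching. The pieces are far too numerous to be listed, but Dynamic Programming finds one that attains the minimum at any given point. Trimmed least squares has the same structure, often with many variables. These are Low Order Value Optimization problems [3].

Andreani, Martínez and Martínez [2] apply a Newtonian trust region step to the piece found at the current point. Their main result [2, Theorem 3.2] says that, at each limit point, *some* active piece has null gradient and positive semidefinite Hessian. Under a nondegeneracy assumption the convergence is quadratic [2, Theorem 3.3]. At a local minimizer, however, *every* active piece satisfies these conditions. Following the terminology of [3], we call the first property weak and the second strong.

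Strong stationarity has been studied at first order. The methods of [3] and, for difference-of-convex programs, of Pang, Razaviyayn and Alvarado [12] need access to the set of nearly active pieces, which may have $m$ elements. Beck and Hallak [4], Feng and Yuan [7] and Greenstein and Hallak [8] avoid this set by means of spanning directions or random perturbations. Complexity bounds for weak first-order stationarity in LOVO appear in [1, 13]. At second order, Guan and So [9, 10] give algorithms and lower bounds for a Goldstein-type condition on $C^{1,1}$ and weakly convex functions. In general $f_{min}$ belongs to neither class. We know of no earlier complexity bound for strong second-order stationarity when only one active piece can be evaluated.

Here we enforce approximate second-order conditions on every piece whose value is within a *margin* $\delta>0$ of $f_{min}$. Suppose that the Hessians are Lipschitz-continuous and bounded by $L$, and that $f_{min}$ is bounded below. Let $\varepsilon$ and $\eta\le L$ be the gradient and curvature tolerances, and put $\kappa=L/\eta$. Let $\Gamma\ge10^5$ be a known bound for $n$, $1/\varepsilon$, $1/\eta$ and the constants of the problem. We prove the following.

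1. For each $c\in(0,1]$, the margin $\Gamma^{-O(\kappa/c)}$ is attained, with probability at least $1-1/\Gamma$, in $\Gamma^{O(\kappa/c)}m^c$ evaluations. Also, the margin $1/T$ is attained in $T$ evaluations, where
$$T=\Gamma^{O(1)}\exp\big(O(\sqrt{\kappa\,\log m\,\log\Gamma})\big).$$
Thus, for fixed $\Gamma$, the guarantee covers all the pieces although only $m^{o(1)}$ of them are seen. This is our main result (Theorem 3.2 and Corollary 3.1).
2. For certain fixed constants, tolerances and margin, every randomized method needs $e^{\Omega(n)}$ evaluations on problems with $\log m=O(n)$. On another family, where $n$ and $L$ are polylogarithmic in $m$, the best possible $T$ lies between $\exp(\Omega((\log m)^{1/3}))$ and $\exp((\log m)^{2/3+o(1)})$ (Section 4).
3. One extra function value per iteration makes all limit points of the method of [2] strongly second-order stationary, almost surely. Quadratic convergence is retained under the assumption used in [2] (Theorem 3.3). This part is a simple adaptation of [8].

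Several tools are borrowed. Random linear perturbations are a standard source of genericity [6]. Comparing volumes through a gradient map is the idea behind the Alexandrov–Bakelman–Pucci estimate [5]. Multiplying density bounds over separated scales is the usual argument for porous sets [14]. The lower bound uses the principle of uninformative answers [11].

Section 2 states the problem and the stationarity conditions. The algorithms and their analysis occupy Section 3. The lower bound is proved in Section 4, and Section 5 discusses what remains open.

**Notation**

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B(x,r)$ for the closed ball and $|X|$ for Lebesgue measure. The relation $A\succcurlyeq B$ means that $A-B$ is positive semidefinite. The letter $\zeta$ denotes a standard Gaussian vector in $\mathbb R^n$. Logarithms are natural.

## 2 Formulation

Given $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ and an initial point $x_0$, the problem is
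$$\text{Minimize } f_{min}(x)=\min\{f_1(x),\dots,f_m(x)\}.$$

**Assumption H.** The pieces are twice differentiable and, for all $i,x,y$,
$$\|\nabla^2f_i(x)\|\le L,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|,\qquad f_{min}(x_0)-\inf f_{min}\le F.$$

We assume H from now on. It holds for the *Structal* score used in [2], as a function of rotation angles and translations.

A piece $i$ is *$\delta$-active* at $x$ if $f_i(x)\le f_{min}(x)+\delta$, and *active* if this holds with $\delta=0$. An *evaluation* at $w$ returns an active index $\nu(w)$, with the value, gradient and Hessian of $f_{\nu(w)}$ at $w$. The tie-breaking rule $\nu$ is any fixed Borel function.

The iteration of [2] uses just this information. It stops at $x$ if the returned gradient is null and the returned Hessian is positive semidefinite. Otherwise it minimizes the second-order Taylor model of $f_{\nu(x)}$ on a ball of radius at least $\Delta_{\min}>0$. The ball is reduced until $f_{min}$ decreases by at least a fixed fraction, in $(0,1)$, of the predicted decrease. This takes finitely many reductions [2, Theorem 3.1]. As in [2], we assume that trust region subproblems are solved exactly.

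**Definition.** A point $x$ is *$(\varepsilon,\eta,\delta)$-stationary* if
$$\|\nabla f_i(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f_i(x)\succcurlyeq-\eta I\qquad\text{for every }\delta\text{-active }i.$$
It is *strongly second-order stationary* if it is $(0,0,0)$-stationary.

For example, suppose that on the unit ball of $\mathbb R^2$ we have $f_1(u)=\|u\|^2+\|u\|^4$ and $f_2(u)=4u_1^2-u_2^2$. On the set where $0<\|u\|\le1/2$ and $|u_2|\le|u_1|$, only $f_1$ is active. Started there, the method of [2] moves along a ray and converges to the origin. Both gradients vanish at the origin, so even the strong first-order condition holds. Nevertheless $f_{min}(0,t)=-t^2$ for small $t$.

A positive margin is what makes the approximate condition stable. If the gradients are bounded by $G$, it covers every piece that is active somewhere in $\mathcal B(x,\delta/(2G))$. The condition is satisfied by every global minimizer when
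$$\delta\le\min\{\varepsilon^2/(2L),\ 2\eta^3/(3M^2)\}.\tag{1}$$
Indeed, a violating piece would decrease by more than $\delta$ after a gradient step, or after a step of length $2\eta/M$ along a direction of negative curvature.

## 3 Low Order Value Optimization Algorithm

Fix $\varepsilon>0$, $\eta\in(0,L]$, an integer $K\ge1$ and a number
$$\Gamma\ge\max\{10^5,\,n,\,L,\,M,\,F,\,1/\varepsilon,\,1/\eta\}.$$
In particular $\Gamma^{-1}\le\eta\le L\le\Gamma$. With $C_0=11000$, define
$$\kappa=L/\eta,\qquad \ell=\log(m\Gamma),\qquad h=\lceil14\ell/K\rceil,\qquad p=\exp\big(-C_0\min\{n\log(2\kappa),\,\ell,\,\kappa h\}\big).$$
The remaining parameters are
$$\lambda=\eta/4,\qquad R=\Gamma^{-4},\qquad \alpha=\Gamma^{-6},$$
$$\sigma_j=\Gamma^{-10-K-6j},\qquad\rho_j=\Gamma^2\sigma_j\quad(1\le j\le K+1),\qquad \delta=\Gamma^{-2}\sigma_{K+1}^2=\Gamma^{-34-14K}.$$

The method works in phases. A phase has a *center* $x$ and a *tilt* $a\in\mathcal B(0,\alpha)$, and it decreases $\varphi=\min_i\varphi_i$, where
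$$\varphi_i(u)=f_i(u)+\frac\lambda2\|u-x\|^2-a^T(u-x).$$
The added terms do not change which pieces are $\delta$-active, and $\|\nabla^2\varphi_i\|\le2L$.

A *probe of level $j$* from a point $y$ draws $w=y+\sigma_j\zeta$. It then computes a global minimizer $\bar z$, on $\mathcal B(w,4\rho_j)$, of the second-order Taylor model of $\varphi_{\nu(w)}$ at $w$. The probe *succeeds* if $\varphi(\bar z)\le\varphi(y)-\delta$. It costs two evaluations.

We call $w$ *useful*, for the given $y$ and $j$, if
$$\varphi_{\nu(w)}(z)\le\varphi(y)-\eta\sigma_j^2\quad\text{for some }z\in\mathcal B(w,4\rho_j).$$
A useful point may be worse than $y$. What matters is the piece that it reveals. We begin with two facts about probes.

**Lemma 3.1.** *A probe that draws a useful point succeeds. If, for some $z$, the point $z+\sigma_j\zeta$ is useful with probability at least $\pi_0$, then a probe of level $j$ from $y$ succeeds with probability at least $\pi_0^2\exp(-\|z-y\|^2/\sigma_j^2)$.*

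*Proof.* On $\mathcal B(w,4\rho_j)$ the error of the model is at most $M(4\rho_j)^3/6\le11\Gamma^7\sigma_j^3$. Hence, if $w$ is useful,
$$\varphi(\bar z)\le\varphi_{\nu(w)}(\bar z)\le\varphi(y)-\eta\sigma_j^2+22\Gamma^7\sigma_j^3\le\varphi(y)-\delta.$$
The density of $N(z,\sigma_j^2I)$ with respect to $N(y,\sigma_j^2I)$ has second moment $\exp(\|z-y\|^2/\sigma_j^2)$. The second claim follows by the Cauchy–Schwarz inequality. □

**Algorithm 3.1.**

Put $S=\Gamma^{13}/\delta$ and $N=\lceil p^{-1}\log(\Gamma^2S)\rceil$. All random draws are independent.

**Step 0.** Set $x\leftarrow x_0$.

**Step 1.** Start a phase with center $x$. Draw $a$ uniformly in $\mathcal B(0,\alpha)$ and set $y\leftarrow x$.

**Step 2.** Make $N$ probes from $y$ at each level $j=1,\dots,K+1$, stopping at the first success. If none succeeds, go to Step 3. Otherwise set $y\leftarrow\bar z$. If $\|y-x\|\le R$, repeat Step 2. If not, set $x\leftarrow y$ and go to Step 1.

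**Step 3.** If $\nabla^2f_{\nu(y)}(y)\succcurlyeq-(\lambda/2)I$, return $y$. Otherwise replace $x$ by a global minimizer, on $\mathcal B(y,2R)$, of the second-order Taylor model of $f_{\nu(y)}$ at $y$, and go to Step 1.

**Theorem 3.1.** *Algorithm 3.1 always terminates. It has at most $\Gamma^{11}$ phases, executes Step 2 at most $S$ times, and makes at most $\Gamma^{48+15K}/p$ evaluations.*

*Proof.* During a phase $\varphi(y)\le\varphi(x)=f_{min}(x)$. Since $\alpha\le\lambda R/4$,
$$f_{min}(y)\le f_{min}(x)-\frac\lambda2\|y-x\|^2+\frac{\lambda R}4\|y-x\|.\tag{2}$$
If the phase ends at Step 2, then $\|y-x\|>R$, and the new center improves on the old one by at least $\lambda R^2/4$.

Suppose that a new center is computed at Step 3. The model decreases by at least $\lambda R^2$, and its error is at most $M(2R)^3/6\le\lambda R^2/2$. By (2), $f_{min}(y)\le f_{min}(x)+\lambda R^2/4$. So the improvement is again at least $\lambda R^2/4$. Therefore there are at most $1+4F/(\lambda R^2)\le\Gamma^{11}$ phases.

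In each phase $\varphi\ge\inf f_{min}-\alpha^2/(2\lambda)\ge\inf f_{min}-1$. Thus Step 2 is executed at most $1+(F+1)/\delta\le\Gamma^2/\delta$ times per phase, and at most $S=\Gamma^{47+14K}$ times in all. The number of evaluations is at most
$$S\,(2(K+1)N+1)\le 505\,SK^2(\log\Gamma)/p\le S\,\Gamma^{K+1}/p.\qquad\square$$

We must show that the returned point is unlikely to hide a nearly active piece $i$ with negative curvature. The probes may never return $i$, because other pieces can lie below it wherever it would be noticed. We will see that, for most tilts, those other pieces serve equally well. Their Hessians differ from that of $f_i$ by a matrix of approximately low rank (Lemma 3.3). Moreover, at some level the sampling noise has a small component in the corresponding subspace (Lemma 3.4).

Fix a center $x$ and put
$$H_i=\nabla^2f_i(x),\qquad\omega=3\Gamma^{-3},\qquad s=\Gamma^{-9},\qquad\theta=e^{-14\ell}\ge e^{-hK}.$$
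Then
$$\|\nabla^2f_i(u)-H_i\|\le\omega\le\frac{\lambda}{16n}\qquad\text{for all }i\text{ and all }u\in\mathcal B(x,3R).\tag{3}$$
For each $i$, fix a unit eigenvector $v_i$ associated with the least eigenvalue of $H_i$.

An index $b$ is *admissible* if $H_b\succcurlyeq-(\lambda/2+\omega)I$. For such an index let
$$T_b(u)=\nabla f_b(u)+\lambda(u-x),\qquad U_b=\{u\in\mathcal B(x,2R):\|T_b(u)\|\le\alpha\},\qquad U_b^+=U_b+\mathcal B(0,s).$$
A Borel set $X\subset U_b$ is *small* if $|X|\le\theta|U_b^+|$. In Lemmas 3.2–3.5 the index $b$ is admissible, and none of the sets depends on the tilt.

**Lemma 3.2.** *If $X\subset U_b$ is small, then $\mathbb P(a\in T_b(X))\le6\theta$.*

*Proof.* We may assume $U_b\neq\emptyset$. By (3), on $\mathcal B(x,3R)$ the Jacobian of $T_b$ is symmetric, with eigenvalues in $[\lambda/4,2L]$. So $T_b$ is injective there. Any two of these Jacobians $A,A'$ satisfy $(1+8\omega/\lambda)A\succcurlyeq A'$. Hence their determinants differ by a factor of at most $(1+1/(2n))^n<2$.

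Since $2Ls\le\alpha/n$, we have $T_b(U_b^+)\subset\mathcal B(0,(1+1/n)\alpha)$. Therefore
$$\frac{|T_b(X)|}{|\mathcal B(0,\alpha)|}\le e\,\frac{|T_b(X)|}{|T_b(U_b^+)|}\le2e\,\frac{|X|}{|U_b^+|}\le6\theta.\qquad\square$$

**Lemma 3.3.** *Suppose that $H_k-H_i$ has at least $h$ eigenvalues of modulus at least $4\omega$, counted with multiplicity. Let $\tau=\Gamma^{-12-K}$. Then the set*
$$X^1_{b,i,k}=\{u\in U_b:\|\nabla f_k(u)-\nabla f_i(u)\|\le\tau\}$$
*is small.*

*Proof.* Let $E$ be spanned by $h$ orthonormal eigenvectors with such eigenvalues. If $u,u'\in X^1_{b,i,k}$ and $u-u'\in E$, then (3) gives
$$2\tau\ge\|(H_k-H_i)(u-u')\|-2\omega\|u-u'\|\ge2\omega\|u-u'\|.$$
Take a maximal subset of $E\cap\mathcal B(0,s)$ whose mutual distances exceed $\tau/\omega$. By a volume comparison in $E$, it has at least $(s\omega/\tau)^h\ge e^{hK}$ points. The translates of $X^1_{b,i,k}$ by these points are disjoint and are contained in $U_b^+$. □

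Assume for the moment that $h\le n$. For each pair $(i,k)$, fix $h$ orthonormal eigenvectors of $H_k-H_i$ whose eigenvalues have the largest moduli. Given $w$, put $k=\nu(w)$ and let $P_i(w)$ be the orthogonal projector onto the span of these eigenvectors and of $\nabla f_k(w)-\nabla f_i(w)$. It is a Borel function of $w$, with rank at most $h+1$. For $1\le j\le K$, let $t_j=100\sigma_j\sqrt{\kappa h}$ and
$$G_{i,j}=\Big\{u:\ \mathbb P\big(\|P_i(u+t_jv_i+\sigma_j\zeta)\,\zeta\|\le5\sqrt h\ \text{ and }\ \|\zeta\|\le2\sqrt n\big)\ge\tfrac12\Big\}.$$

**Lemma 3.4.** *If $h\le n$, the set*
$$X^2_{b,i}=\{u\in U_b:\ \mathrm{dist}(u,G_{i,j})\ge\sigma_j/2\ \text{ for all }j=1,\dots,K\}$$
*is small.*

*Proof.* We first show that every ball $B$ of radius $\rho_j$ satisfies
$$|B\setminus G_{i,j}|\le e^{-h}|B|.\tag{4}$$
By Markov's inequality, $\mathbb P(\|\zeta\|>2\sqrt n)\le1/4$. So, for $u\notin G_{i,j}$,
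$$\mathbb P\big(\|P_i(u+t_jv_i+\sigma_j\zeta)\zeta\|>5\sqrt h\ \text{ and }\ \|\zeta\|\le2\sqrt n\big)\ge\tfrac14.$$
Integrate over $u\in B\setminus G_{i,j}$ and, for each fixed $\zeta$, substitute $w=u+t_jv_i+\sigma_j\zeta$. The new variable stays in a ball $B'$ of radius $\rho_j+2\sigma_j\sqrt n$ that does not depend on $\zeta$. We get
$$\tfrac14|B\setminus G_{i,j}|\le\int_{B'}\mathbb P\big(\|P_i(w)\zeta\|^2>25h\big)\,dw.$$
In the integrand the projector is fixed. If its rank is $r\le2h$, then $\mathbb E\exp(\|P_i(w)\zeta\|^2/4)=2^{r/2}\le2^h$. Also $|B'|\le\exp(2n^{3/2}\Gamma^{-2})|B|\le e|B|$. Since $4e\,2^he^{-25h/4}\le e^{-h}$, (4) follows.

Now let $\xi_1,\dots,\xi_K$ be independent, with $\xi_j$ uniform in $\mathcal B(0,\rho_j)$, and fix $u_0\in\mathbb R^n$. Suppose that $u_0+\xi_1+\dots+\xi_K\in X^2_{b,i}$. Since $\sum_{l>j}\rho_l<\sigma_j/2$, each partial sum $u_0+\xi_1+\dots+\xi_j$ lies outside $G_{i,j}$. Given $\xi_1,\dots,\xi_{j-1}$, this has probability at most $e^{-h}$, by (4). Hence
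$$\mathbb P(u_0+\xi_1+\dots+\xi_K\in X^2_{b,i})\le e^{-hK}\le\theta.$$
This probability vanishes when $u_0\notin U_b^+$, because $\sum_j\rho_j\le s$. Its integral with respect to $u_0$ is $|X^2_{b,i}|$, and the lemma follows. □

A third family of sets will give a bound that does not involve $\kappa$ in the exponent.

**Lemma 3.5.** *Let $\sigma=\sigma_K$. Let $X^3_{b,i,k}$ be the set of $u\in U_b$ such that $\nu(u+3\sigma v_i)=k$ and*
$$\mathbb P\big(\nu(u+3\sigma v_i+\sigma\zeta)=k\ \text{ and }\ \|\zeta\|\le4\sqrt n\big)\le\theta/2.$$
*Then $X^3_{b,i,k}$ is small.*

*Proof.* Call this set $X$. Let $g$ be the density of $N(0,\sigma^2I/2)$, set to zero outside $\mathcal B(0,2\sigma\sqrt n)$. By Markov's inequality, $\int g\ge7/8$. The convolution $g*g$ is supported in $\mathcal B(0,4\sigma\sqrt n)$ and is bounded by the density of $N(0,\sigma^2I)$. By the definition of $X$, it follows that $1_X*g*g\le\theta/2$ on $X$.

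The function $1_X*g$ is supported in $U_b^+$. So the Cauchy–Schwarz inequality gives
$$\big(\tfrac78|X|\big)^2\le|U_b^+|\int(1_X*g)^2=|U_b^+|\int_X1_X*g*g\le\tfrac\theta2|U_b^+|\,|X|.\qquad\square$$

A tilt is *regular* if it lies outside $T_b(X)$ for every admissible $b$ and every set $X\subset U_b$ shown to be small in Lemmas 3.3–3.5. There are at most $3m^3$ such sets. By Lemma 3.2,
$$\mathbb P(a\text{ is not regular})\le18m^3\theta\le\Gamma^{-13}.\tag{5}$$
The next lemma holds for all points $y$ at once, so it applies even though the iterates depend on the tilt.

**Lemma 3.6.** *Let $a$ be regular and $y\in\mathcal B(x,R)$. Suppose that $\nabla^2f_{\nu(y)}(y)\succcurlyeq-(\lambda/2)I$ and that $y$ is not $(\varepsilon,\eta,\delta)$-stationary. Then there is a level at which a probe from $y$ succeeds with probability at least $p$.*

*Proof.* Let $\tau_0=\Gamma^3\sigma_{K+1}=\Gamma^{-3}\sigma_K$.

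Suppose first that some $\delta$-active $i$ has $\|\nabla\varphi_i(y)\|>\tau_0$. With probability at least $0.158-1/16>p$, we have $\nabla\varphi_i(y)^T\zeta\le-\tau_0$ and $\|\zeta\|\le4\sqrt n$. Then $w=y+\sigma_{K+1}\zeta$ is useful, since
$$\varphi_{\nu(w)}(w)\le\varphi_i(w)\le\varphi(y)+(1-\Gamma^3+16\Gamma^2)\sigma_{K+1}^2\le\varphi(y)-\eta\sigma_{K+1}^2.$$

From now on, $\|\nabla\varphi_i(y)\|\le\tau_0$ for all $\delta$-active $i$. These pieces satisfy $\|\nabla f_i(y)\|\le\tau_0+\lambda R+\alpha\le\varepsilon$. Hence for one of them, which we call $i$, the matrix $\nabla^2f_i(y)$ has an eigenvalue below $-\eta$. Write $v=v_i$. By (3),
$$(H_i+\lambda I)v=-\mu v,\qquad\mu\ge\eta-\omega-\lambda\ge\eta/2.$$

Consider a point
$$z=y+tv+d,\qquad\sigma_K\le t\le\rho_1,\qquad\|d\|\le t/(100\sqrt\kappa).\tag{6}$$
Taylor's formula and (3) give
$$\varphi_i(z)\le\varphi(y)-\tfrac12\mu t^2+\mu t\|d\|+L\|d\|^2+(\delta+2\tau_0t+2\omega t^2).$$
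Here $\mu t\|d\|\le\mu t^2/100$ and $L\|d\|^2\le\mu t^2/5000$. The last parenthesis is at most $9\Gamma^{-3}t^2\le18\Gamma^{-2}\mu t^2$. Similarly, $\|\nabla\varphi_i(z)\|\le\tau_0+\mu t+2L\|d\|+2\omega t$. Therefore
$$\varphi_i(z)\le\varphi(y)-\tfrac14\mu t^2,\qquad\|\nabla\varphi_i(z)\|\le2\mu t+2L\|d\|.\tag{7}$$

The index $b=\nu(y)$ is admissible, so $\varphi_b$ is strongly convex on $\mathcal B(x,3R)$ with modulus $\lambda/4$. Its minimizer $y_*$ on this ball satisfies
$$\|y_*-y\|\le4\tau_0/\lambda\le16\Gamma^{-2}\sigma_K.\tag{8}$$
Thus $y_*$ is interior, $T_b(y_*)=a$ and $y_*\in U_b$. Since $a$ is regular, $y_*$ belongs to none of the small sets of Lemmas 3.3–3.5 with first index $b$.

We distinguish three cases, according to which term attains the minimum in the definition of $p$.

*Case 1: the minimum is $n\log(2\kappa)$.* Let $\sigma=\sigma_K$ and $t=3\sigma\sqrt n$. If $\|\zeta-3\sqrt n\,v\|\le0.03\sqrt{n/\kappa}$, then $w=y+\sigma\zeta$ has the form (6). By (7), $\varphi_{\nu(w)}(w)\le\varphi_i(w)\le\varphi(y)-\eta\sigma^2$, so $w$ is useful. These values of $\zeta$ include a cube of side $0.06/\sqrt\kappa$ on which the Gaussian density is at least $e^{-6n}$. The probability of success is at least $(0.06e^{-6}/\sqrt\kappa)^n\ge p$.

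*Case 2: the minimum is $\ell$.* Let $\sigma=\sigma_K$, $z=y_*+3\sigma v$ and $k=\nu(z)$. By (8), $z$ has the form (6). Hence $\varphi_k(z)\le\varphi_i(z)\le\varphi(y)-\eta\sigma^2$. So every $w$ with $\nu(w)=k$ and $\|w-z\|\le4\sigma\sqrt n$ is useful. Since $y_*\notin X^3_{b,i,k}$, the point $z+\sigma\zeta$ is useful with probability at least $\theta/2$. As $\|z-y\|\le4\sigma$, Lemma 3.1 gives success with probability at least $e^{-16}\theta^2/4\ge p$.

*Case 3: the minimum is $\kappa h$.* Then $h\le n$, because $\log(2\kappa)\le\kappa$. Since $y_*\notin X^2_{b,i}$, by (8) there exist $j\le K$ and $y'\in G_{i,j}$ with $\|y'-y\|\le\sigma_j$. Drop the index $j$ from $\sigma_j,\rho_j,t_j$. The point $z=y'+tv$ has the form (6), with $\|d\|\le\sigma$.

Let $w=z+\sigma\zeta$. With probability at least $1/2$,
$$\|P_i(w)\zeta\|\le5\sqrt h\qquad\text{and}\qquad\|\zeta\|\le2\sqrt n.\tag{9}$$
We claim that (9) makes $w$ useful. Since $\|z-y\|\le101\sigma\sqrt{\kappa h}$, Lemma 3.1 will then give success with probability at least $\frac14\exp(-101^2\kappa h)\ge p$.

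Assume (9) and put $k=\nu(w)$. Both $\|w-y\|$ and $\|w-z\|$ are at most $103\sigma\sqrt{\kappa n}\le\rho$. Hence
$$\varphi_k(w)\le\varphi_i(w)\le\varphi(y)+\delta+\tau_0\rho+L\rho^2\le\varphi(y)+2L\rho^2.$$
If $\|\nabla\varphi_k(w)\|\ge4L\rho$, a steepest descent step of length $\rho$ from $w$ decreases $\varphi_k$ by at least $3L\rho^2$, and $w$ is useful.

So assume that $\|\nabla\varphi_k(w)\|<4L\rho$, and let $D=f_k-f_i=\varphi_k-\varphi_i$. Since $\|w-y_*\|\le2\rho$ and $\|y-y_*\|\le\sigma$,
$$\|\nabla D(y_*)\|\le8L\rho+\tau_0+2L\sigma\le11L\rho\le\tau.$$
Regularity and Lemma 3.3 imply that $H_k-H_i$ has fewer than $h$ eigenvalues of modulus at least $4\omega$. Let $A$ be the part of $H_k-H_i$ on the $h$ eigenvectors fixed above. Then $\|A\|\le2L$ and $A=P_i(w)AP_i(w)$. Moreover $\|\nabla^2D(u)-A\|\le6\omega$ on $\mathcal B(x,3R)$. On that ball, (3) and (9) give
$$\|\nabla^2D(u)\zeta\|\le10L\sqrt h+12\omega\sqrt n\le11L\sqrt h,\qquad|\zeta^T\nabla^2D(u)\zeta|\le50Lh+24\omega n\le51Lh.\tag{10}$$

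Put $\beta=\sigma\sqrt h$ and $\gamma=\|\nabla\varphi_k(z)\|$. We know that $D(w)\le0$ and that $\nabla D(w)$ lies in the range of $P_i(w)$. Expanding $D$ about $w$ and using (9) and (10),
$$D(z)\le5\beta\|\nabla D(w)\|+26L\beta^2.$$
By (7) and (10),
$$\|\nabla D(w)\|\le\|\nabla D(z)\|+11L\beta\le\gamma+2\mu t+13L\beta.$$
Since $\varphi_k(z)=\varphi_i(z)+D(z)$, we obtain
$$\varphi_k(z)\le\varphi(y)-\tfrac14\mu t^2+5\beta\gamma+10\beta\mu t+91L\beta^2.$$

The step to $z^+=z-\nabla\varphi_k(z)/(2L)$ decreases $\varphi_k$ by at least $\gamma^2/(4L)$, and $5\beta\gamma-\gamma^2/(4L)\le25L\beta^2$. Furthermore $\beta\le t/100$ and $L\beta^2=\eta t^2/10^4\le\mu t^2/5000$. Therefore
$$\varphi_k(z^+)\le\varphi(y)-\mu t^2\Big(\frac14-\frac1{10}-\frac{116}{5000}\Big)\le\varphi(y)-\frac{\mu t^2}8\le\varphi(y)-\eta\sigma^2.$$
Finally $\gamma\le6L\rho$, so $\|z^+-w\|\le4\rho$. Thus $w$ is useful, as claimed. □

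We can now prove the main result.

**Theorem 3.2.** *Under Assumption H, for every integer $K\ge1$, Algorithm 3.1 returns an $(\varepsilon,\eta,\Gamma^{-34-14K})$-stationary point with probability at least $1-1/\Gamma$. The number of evaluations never exceeds*
$$\Gamma^{48+15K}\exp\left(C_0\min\left\{n\log(2\kappa),\ \log(m\Gamma),\ \kappa\left\lceil\frac{14\log(m\Gamma)}K\right\rceil\right\}\right).$$

*Proof.* The count is that of Theorem 3.1. Each tilt is drawn after its center is fixed. By (5), the probability that some phase has a tilt that is not regular is at most $\Gamma^{11}\Gamma^{-13}$.

Suppose that all tilts are regular and that the returned point is not $(\varepsilon,\eta,\delta)$-stationary. Then the last execution of Step 2 began at a point satisfying the hypotheses of Lemma 3.6, and all its probes failed. Given the past, an execution that begins at such a point fails with probability at most $(1-p)^N\le1/(\Gamma^2S)$. There are at most $S$ executions. The probability of error is therefore at most $2\Gamma^{-2}\le1/\Gamma$. □

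**Corollary 3.1.** *There is an absolute constant $C$ such that, under Assumption H, a suitable $K$ yields each of the following, with probability at least $1-1/\Gamma$.*

1. *A margin $\Gamma^{-48}$, in at most $\Gamma^C\min\{(2\kappa)^{Cn},m^C\}$ evaluations.*
2. *For any given $c\in(0,1]$, a margin of at least $\Gamma^{-C\kappa/c}$, in at most $\Gamma^{C\kappa/c}m^c$ evaluations.*
3. *A margin of at least $1/T$, in at most $T=\Gamma^C\exp\big(C\sqrt{\kappa\log m\log\Gamma}\big)$ evaluations.*

*Proof.* For the first claim take $K=1$. For the second take $K=\lceil14C_0\kappa/c\rceil$, so that $C_0\kappa h\le C_0\kappa+c\ell$.

For the third, let $Z=\sqrt{\kappa\log m\log\Gamma}$. If $\log m\le\kappa\log\Gamma$, then $\log m\le Z$ and the first claim applies. Otherwise $\ell\le2\log m$ and $\kappa\le Z$. The choice $K=\lceil Z/\log\Gamma\rceil$ gives $K\log\Gamma\le Z+\log\Gamma$ and $\kappa h\le29Z$. □

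We turn to limit points. The next algorithm is the exploration scheme of [8], applied to the method of [2], with a cubic acceptance term instead of a quadratic one. It may be started anywhere, for instance at the output of Algorithm 3.1.

**Algorithm 3.2.**

Fix $r>0$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Compute $x_k^+$ by one iteration of the method of [2] from $x_k$. If its stopping test holds, put $x_k^+=x_k$.

**Step 2.** Draw $w_k$ uniformly in $\mathcal B(x_k,r)$. Set $x_{k+1}=w_k$ if $f_{min}(w_k)+\|w_k-x_k\|^3<f_{min}(x_k^+)$, and $x_{k+1}=x_k^+$ otherwise.

**Assumption A1** (from [2])**.** Every piece that is active at $x_*$ and has null gradient there has a positive definite Hessian at $x_*$.

**Theorem 3.3.** *Under Assumption H, almost surely every limit point of Algorithm 3.2 is strongly second-order stationary. On this event, if Assumption A1 holds at a limit point $x_*$, then $x_*$ is a strict local minimizer of $f_{min}$ and the whole sequence converges quadratically to it.*

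*Proof.* The values $f_{min}(x_k)$ are nonincreasing and bounded below, and $f_{min}(x_{k+1})\le f_{min}(w_k)+\|w_k-x_k\|^3$.

Consider open balls $O,O'$ with rational centers and radii such that, for some $c>0$ and all $u\in O$, $w\in O'$,
$$\|w-u\|<r\qquad\text{and}\qquad f_{min}(w)+\|w-u\|^3\le f_{min}(u)-c.$$
The event $\{x_k\in O,\ w_k\in O'\}$ can occur only finitely often. Whenever $x_k\in O$, its conditional probability is a positive constant. By the conditional Borel–Cantelli lemma, $O$ is almost surely visited finitely often. This holds simultaneously for the countably many pairs $O,O'$.

If $x_*$ is not strongly second-order stationary, a short step along a descent or negative curvature direction of an active piece gives $w$ with $\|w-x_*\|<r$ and $f_{min}(w)+\|w-x_*\|^3<f_{min}(x_*)$. By continuity $x_*$ lies in one of the balls $O$, so it is not a limit point.

Now let $x_*$ be a strongly second-order stationary limit point satisfying A1, and put $f_*=f_{min}(x_*)$. Then $f_{min}(x_k)\ge f_*$ for all $k$. All pieces active at $x_*$ have null gradient and positive definite Hessian there, and no other piece is active nearby. So there are $c_1,c_2>0$ such that, in a neighborhood $V$ of $x_*$,
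$$c_1\|u-x_*\|^2\le f_{min}(u)-f_*\le c_2\|u-x_*\|^2.$$
In particular $x_*$ is a strict local minimizer.

For $x_k$ close enough to $x_*$, the Newton step $d$ of $f_{\nu(x_k)}$ is shorter than $\Delta_{\min}$. It is accepted, since the predicted decrease is at least a constant times $\|d\|^2$ and the model error is at most $M\|d\|^3/6$. Thus $\|x_k^+-x_*\|\le c_3\|x_k-x_*\|^2$ for a constant $c_3$.

If $w_k$ is accepted, then $\|w_k-x_k\|^3\le f_{min}(x_k^+)-f_*$. Hence $x_{k+1}\in V$ in either case, provided that $x_k$ is close enough to $x_*$. Consequently
$$c_1\|x_{k+1}-x_*\|^2\le f_{min}(x_k^+)-f_*\le c_2c_3^2\|x_k-x_*\|^4.$$
The iterates come arbitrarily close to $x_*$, so induction gives convergence at a quadratic rate. □

## 4 A lower bound

The dependence on $m$ and $n$ cannot be made polynomial in $\log m$, $n$ and $1/\delta$. Hiding one piece is not enough to prove this, since a method can return a point at which that piece is not nearly active. We will place a piece with negative curvature next to nearly every candidate point, in such a way that all these pieces become active only inside a common, exponentially rare set.

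**Theorem 4.1.** *Let $q\ge10$ and $d\ge1$ be integers, and put*
$$n=qd,\qquad m=\lfloor\exp(2q^2d)\rfloor,\qquad\delta=2^{5-2q}.$$
*There is a distribution of problems with these $n$ and $m$, satisfying Assumption H with $x_0=0$, $L=513q$ and $M=F=4$, that has the following properties. Every problem has a $(1,1,\delta)$-stationary point. Any randomized algorithm that makes at most $Q$ evaluations returns such a point with probability at most $3q(Q+2)e^{-d/128}$.*

*Proof.* Divide the coordinates into blocks $B_1,\dots,B_q$ of size $d$. Let $\psi_1,\dots,\psi_n$ be independent and uniform in $[0,2\pi]$. For $l\in B_j$ put $\vartheta_l(y)=\Omega_jy_l+\psi_l$, where $\Omega_j=\pi2^{j-4}\sqrt n$. Define
$$c_j(y)=\frac1d\sum_{l\in B_j}\cos\vartheta_l(y),\qquad s_j(y)=\frac1d\sum_{l\in B_j}|\sin\vartheta_l(y)|.$$
Call $y$ *typical* if $|c_j(y)|\le1/8$ and $s_j(y)\ge1/2$ for all $j$. The expectations of these averages are $0$ and $2/\pi$. By Hoeffding's inequality, for each fixed $y$,
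$$\mathbb P(y\text{ is not typical})\le3q\,e^{-d/128}.\tag{11}$$

*The pieces.* Let $\Lambda=512q$ and $r=\sqrt{\delta/\Lambda}$. Fix an $r$-net $\mathcal N$ of $\mathcal B(0,2)$ with at most $(1+4/r)^n=(1+16\sqrt q\,2^q)^n\le m-1$ points. The first piece is $f_0(y)=\|y\|^2/4$.

For each typical $z\in\mathcal N$, choose $v\in\{\pm n^{-1/2}\}^n$ with $v_l\sin\vartheta_l(z)\le0$ for all $l$. Writing $y=z+tv+u$ with $u\perp v$, define
$$f_z(y)=f_0(y)+\frac\delta2+\frac\Lambda2\|u\|^2+\chi(t),\qquad\chi(t)=t^2-4(1-\cos t).$$
Complete the list to $m$ pieces with copies of $f_0+1$.

We have $|\chi''|\le6$, $|\chi'''|\le4$ and $\chi(t)\ge\max\{-t^2,t^2-8\}\ge-4$. So Assumption H holds with the stated constants. The function $f_{min}$ is coercive, and its global minimizers are $(1,1,\delta)$-stationary by (1).

*At a typical point only $f_0$ is active.* Suppose that $f_z(y)\le f_0(y)$. Then $\delta/2+\Lambda\|u\|^2/2\le\min\{t^2,8-t^2\}$, so
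$$2^{2-q}\le|t|\le4,\qquad\|u\|\le|t|/(16\sqrt q).$$
Choose $j\in\{1,\dots,q\}$ with $2^{2-j}\le|t|\le2^{3-j}$. The angle $\gamma=\Omega_jt/\sqrt n$ satisfies $\pi/4\le|\gamma|\le\pi/2$. By the choice of $v$,
$$|c_j(z+tv)|=|c_j(z)\cos\gamma+s_j(z)\sin\gamma|\ge\frac{1/2-1/8}{\sqrt2}>\frac14.$$
The function $c_j$ has Lipschitz constant at most $\Omega_j/\sqrt d=|\gamma|\sqrt q/|t|$. Thus adding $u$ changes it by at most $\pi/32<1/8$. Hence $|c_j(y)|>1/8$, and $y$ is not typical.

*The algorithm fails.* Fix its internal random choices, and run it with every evaluation answered by $f_0$. Let $\hat y$ be its output, and let $z$ be a point of $\mathcal N$ nearest to $\hat y$. The queries, $\hat y$ and $z$ do not depend on $\psi$. By (11), they are all typical with probability at least $1-3q(Q+2)e^{-d/128}$. In that event the true run coincides with this one, and $f_0$ is active at $\hat y$.

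If $\|\hat y\|>2$, then $\|\nabla f_0(\hat y)\|>1$. Otherwise $\hat y=z+tv+u$ with $|t|,\|u\|\le r$. Then $\chi(t)\le0$, and
$$f_z(\hat y)\le f_{min}(\hat y)+\delta,\qquad v^T\nabla^2f_z(\hat y)v=\tfrac52-4\cos t<-1.$$
In both cases $\hat y$ is not $(1,1,\delta)$-stationary. Averaging over the internal choices completes the proof. □

**Remark.** Success with probability $1/2$ requires
$$Q+2\ \ge\ \frac{e^{n/(128q)}}{6q}\ \ge\ \frac{m^{1/(256q^2)}}{6q}.$$
For $q=10$, the constants, tolerances and margin are fixed and $\log m\le20n$. Even so, the cost is exponential in $n$ and at least a fixed power of $m$.

For $d=q$, a method that attains the margin $1/T$ in $T$ evaluations with probability $1/2$ must have either $T>2^{2q-5}$ or $T+2\ge e^{q/128}/(6q)$. Hence $T\ge\exp(\Omega((\log m)^{1/3}))$ as $q\to\infty$. On these problems $\kappa=513q$ and we may take $\Gamma=O(q^2)$. So Corollary 3.1 gives $T\le\exp((\log m)^{2/3+o(1)})$.

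## 5 Final remarks

The information used by the method of [2] is enough to obtain second-order conditions for all nearly active pieces. In rigid alignment, where $n=6$, the first part of Corollary 3.1 gives a polynomial bound that does not involve the number of matchings. The other two parts concern problems with many variables. They show that, when $\log m$ is large compared with $\kappa\log\Gamma$, far fewer than $m$ evaluations suffice.

These are worst-case results in exact arithmetic. The exponents were chosen to keep the proofs simple, and they are too large for Algorithm 3.1 to be used as written. No numerical performance is claimed.

The upper and lower bounds do not match. We do not know whether the factor $\kappa$ in the third term of Theorem 3.2 can be replaced by $\log(2\kappa)$. Moreover, the problems of Theorem 4.1 have $\kappa$ of order $\log(1/\delta)$. They do not exclude, for fixed $\kappa$ and a margin inverse polynomial in $n$, a bound that is polynomial in $n$ and independent of $m$.
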